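# Lean Clients, Fading Signals: The Finite Lifetime of Zeroth-Order Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL) with an auxiliary network, a client can shrink its smashed data and enlarge its auxiliary head without changing its local loss. Only the server notices. We ask what determines this scale when clients use zeroth-order (ZO) updates, as in HERON-SFL. The answer is a parameter count: the imbalance across the cut drifts in proportion to the number of weights just after the cut minus the number just before it. Under label noise, this drift feeds itself. For clients with an arbitrary smooth trunk and a regular cut, we prove that the smashed data fades or explodes exponentially once fan-in and fan-out differ by at least five and the perturbation is small. A run with constant step size $\eta$ then stays accurate for only $O(\eta^{-2}\log(1/\eta))$ rounds, even if it starts at a global minimum. For whitened regression we determine the exact leading constant and show that the threshold is sharp. In the same model, first-order clients stay accurate for $e^{\Omega(1/\eta)}$ rounds, and so do ZO clients if the aggregator rescales the cut.

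## I. Introduction

SFL divides a network between clients and a server [2]. An auxiliary head lets each client train without waiting for server gradients [3], [4]. HERON-SFL, proposed by Kou, Chen, Yang and Shen [1], also removes backpropagation from the client by training the client model and its head with two-point ZO estimates. Its dimension-independent guarantee assumes bounded curvature, low effective rank and controlled drift of the smashed data.

These assumptions depend on a quantity that the client's objective does not control. If a channel of the smashed data is multiplied by a positive number and the head's weights on that channel are divided by it, every local loss stays the same. The curvature changes, and so does the server's input. Gradient flow fixes this freedom through a conservation law [13], but ZO updates move in all directions. We therefore ask: *what sets the scale of the smashed data of a forward-only client, and for how long does that scale remain usable?*

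We find that isotropic perturbations inflate the side of the cut that has more parameters. Larger weights on one side increase the gradient noise on the other, which enlarges the next update. Our contributions are as follows.

- **Growth for every architecture with this symmetry (Theorem 1).** An exact drift identity shows that bounded iterates require square-summable step sizes whenever gradient noise persists. With the dimension-independent step size of [1], the expected curvature can grow exponentially in the dimension, from a minimum of effective rank below two.
- **Fading and finite lifetime (Theorem 2).** With finite perturbations, local steps and federated averaging, every channel fades or explodes exponentially with high probability. Accuracy is lost within $O(\eta^{-2}\log(1/\eta))$ rounds, at a tolerance independent of $\eta$.
- **Sharp constants and a repair (Theorem 3).** In whitened regression we find the lifetime to leading order. For one channel we obtain the full phase diagram. Rebalancing at aggregation makes the lifetime exponentially long at no cost to the clients.

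## II. Related Works

### A. Split Federated Learning

The analyses in [1], [3] follow decoupled greedy learning [5] in assuming a bound on the drift of the smashed-data distribution. Other hybrid-order methods keep feedback from the server [6], [7]. We derive the drift from the client's update rule.

### B. Dynamics of Zeroth-Order Training

Effective-rank guarantees for ZO fine-tuning appear in [8]. The closest precedent for our result is Hiratani et al. [9]. They found that node perturbation becomes unstable under student–teacher mismatch because the weights diffuse, and that weight normalization suppresses this. We treat parameter perturbations in discrete time, allow a nonlinear trunk, and prove a threshold and a failure time.

Hoy et al. [10] describe a random walk in flat directions whose squared length grows linearly. Song et al. [11] characterize stability for a fixed Hessian. In our setting the walk changes the Hessian, and the growth is exponential.

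Zhang et al. [12] prove that ZO methods find flat minima of convex losses. They also show that the expected imbalance decays on a noiseless bilinear example, when $\eta\to0$ with the perturbation size $\mu$ fixed. We show that label noise can reverse this bias, and we locate the transition at $\mu^2\asymp\eta$.

### C. Symmetry and Balance

Gradient flow conserves the imbalance between homogeneous layers [13]. Its change under discrete first-order (FO) steps is studied in [14]–[16], and our starting identity is the ZO counterpart of those calculations. Diffusion limits along minima [17] cover $O(\eta^{-2})$ steps in bounded regions, whereas our runs reach squared norm of order $1/\eta$. Our Lyapunov arguments follow ideas of Lamperti [18] and Hajek [19]. The repair is equi-normalization [20] applied at the cut.

## III. Preliminaries

### A. SFL with Auxiliary Network

The cut has $q$ channels. Channel $j$ has incoming client weights $w_j\in\mathbb R^p$ and outgoing head weights $a_j\in\mathbb R^k$, collected in $W$ and $A$. The local model is $\theta=(v,W,A)\in\mathbb R^d$, where $v$ holds all remaining parameters. Define

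$$I_j=\|a_j\|^2-\|w_j\|^2,\qquad R_j^2=\|a_j\|^2+\|w_j\|^2,$$
$$I=\sum_jI_j,\qquad R^2=\sum_jR_j^2,\qquad n=q(k-p).$$

We call $I$ the *imbalance*. The integer $n$ is the difference in parameter count across the cut.

There are $N$ clients. Client $i$ draws mini-batches $\xi_i$ of size $B$ and has local loss $\ell(\theta;\xi_i)$. Put

$$f=\frac1N\sum_i\mathbb E\,\ell(\cdot;\xi_i),\quad f^*=\inf f,\quad H=\nabla^2f,\quad G=\frac1N\sum_i\mathbb E\|\nabla\ell(\cdot;\xi_i)\|^2 .$$

### B. Zeroth-Order Gradient Estimator

For $u$ uniform on the sphere of radius $\sqrt d$, let

$$\hat\nabla\ell(\theta;\xi)=\frac{\ell(\theta+\mu u;\xi)-\ell(\theta;\xi)}{\mu}\,u. \tag{1}$$

This is the estimator of [1], whose perturbation radius equals our $\mu\sqrt d$. For $\mu=0$ we read it as $\langle\nabla\ell,u\rangle u$. We write $\omega=d/(d+2)$.

## IV. Algorithm: HERON-SFL and Rebalancing

Round $t$ proceeds as follows.

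**1. Model Initialization.** Every client receives $\theta^t$.

**2. Local Model Update.** Every client takes $h$ steps $\theta\leftarrow\theta-\eta\hat\nabla\ell(\theta;\xi)$, with independent batches and directions.

**3. Server Model Update.** The Main-Server trains on uploaded smashed data and returns nothing to the clients.

**4. Model Aggregation.** The Fed-Server averages the local models to obtain $\theta^{t+1}$.

The *rebalanced* variant adds one operation to Step 4. For each channel with $w_j,a_j\ne0$, it sets

$$(w_j,a_j)\leftarrow(c_jw_j,\;a_j/c_j),\qquad c_j=\sqrt{\|a_j\|/\|w_j\|}. \tag{2}$$

This takes $O(q(p+k))$ operations at the Fed-Server and no additional communication. Unless stated otherwise, our results concern the algorithm without (2).

## V. Theoretical Analysis

### A. Growth Analysis

**Assumption 1 (Rescaling symmetry).** *Each $\ell(\cdot;\xi)$ is invariant under $(w_j,a_j)\mapsto(cw_j,a_j/c)$ for all $j$ and $c>0$. It is differentiable, and its gradient is bounded on bounded sets, uniformly in $\xi$.*

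The symmetry is present when an affine normalization layer feeds a linear head, as in the ResNet experiment of [1].

**Theorem 1 (Growth of the imbalance).** *Let Assumption 1 hold, with $h=1$, $\mu=0$, arbitrary client distributions and bounded deterministic step sizes $\eta_t$. Then*

$$\mathbb E[I^{t+1}-I^t\mid\theta^t]=\frac{\eta_t^2\,G(\theta^t)}{N}\,(\omega n+e_t),\qquad |e_t|\le N+1. \tag{3}$$

*Suppose that $n':=\omega|n|-N-1>0$.*

*(a) Almost surely, if the iterates are bounded then $\sum_t\eta_t^2G(\theta^t)<\infty$.*

*(b) Suppose that $n>0$ and $G\ge(\sigma^2/B)(r+\|A\|_F^2)$ everywhere, where $r\ge0$ and $\max(r,I^0)>0$. Then*

$$r+\mathbb E\|A^t\|_F^2\ \ge\ \Psi(I^0)\prod_{s<t}\Big(1+\frac{n'\sigma^2\eta_s^2}{NB}\Big),$$

*where $\Psi(x)=r+x$ for $x\ge0$ and $\Psi(x)=re^{x/r}$ for $x<0$.*

**Remark 1.** Appendix B verifies the noise condition in (b) for any client ending in a vector-valued affine normalization layer, with a linear softmax head and noisy labels.

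**Remark 2.** Consider $\ell=\frac1{2B}\sum\|awz-y\|^2$, summed over the batch, with scalar $w$, $z=\pm1$, and a linear target with noise covariance $\sigma^2\mathrm{Id}$. Choose the target so that there is a global minimum with $\|a\|=1$ and $w^2=1/k$, and start there. The Hessian has trace $2$ and effective rank below $\kappa=2$.

Run $T$ rounds with $\eta=\sqrt{NB/(\kappa T)}$, the scaling in [1, Theorem 2]. Since $\partial_w^2f=\|a\|^2$, part (b) with $r=0$ gives, for $d>N+5$,

$$\liminf_{T\to\infty}\mathbb E\|H(\theta^T)\|\ \ge\ \tfrac12\,e^{\sigma^2(d-N-5)/2}.$$

This does not contradict a theorem that assumes global smoothness. It shows that a smoothness constant valid along the run can be exponential in $d$, although the initial curvature, gradient noise and effective rank are all bounded independently of $d$.

### B. Lifetime Analysis

From now on the clients are identically distributed, $h$ and $N$ are arbitrary, and $\eta$ is constant. We take $\mu^2=\nu\eta$ with $\nu\ge0$ fixed. Both parameter choices in [1] have this scaling in $T$. For a tolerance $\zeta>0$, define the *lifetime*

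$$\tau=\inf\{t:\ f(\theta^t)>f^*+\zeta\}.$$

**Assumption 2 (Regular cut).** *The losses are $C^3$ and $f^*$ is finite. There are $L\ge1$ and $\zeta_0>0$ such that every $\theta\in\mathcal K=\{f\le f^*+\zeta_0\}$ satisfies, with $R=R(\theta)$:*

- *$\|w_j\|\|a_j\|\le L$ for all $j$, $R\ge1/L$, and $\|H\|\ge R^2/L$;*
- *within distance $1/R$ of $\theta$, for all $\xi$, we have $|\ell|\le L$, $\|\nabla\ell\|\le LR$, $\|\nabla^2\ell\|\le LR^2$ and $\|\nabla^3\ell\|\le LR^3$.*

**Assumption 3 (Persistent noise).** *There are $\sigma_0>0$ and $b\ge0$ such that on $\mathcal K$, for all $j$,*

$$G\ge\frac{\sigma_0^2}{B}R^2,\qquad 2N\nu\,\big|\operatorname{tr}H_{a_ja_j}-\operatorname{tr}H_{w_jw_j}\big|\le bG.$$

**Remark 3.** The powers of $R$ are those produced by rescaling the cut, and $b$ compares smoothing with noise. Appendix B verifies both assumptions for regression with a linear head and any smooth trunk whose features are uniformly nondegenerate and have bounded derivatives. There $b=2NB\nu/\sigma^2$, where $\sigma^2$ bounds the label variance from below. For fixed $B$ and $\sigma$, the scalings of [1] give $b=O(1/d)$.

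**Theorem 2 (Fading and finite lifetime).** *Let Assumptions 1–3 hold with $k-p>4+b$, and put*

$$\lambda_0=\frac{\omega h\eta^2\sigma_0^2}{NB}\,q\,(k-p-4-b).$$

*Fix $\varepsilon\in(0,1)$, a sufficiently small $\zeta>0$, and any $\theta^0$. There is a constant $C$ such that, for all sufficiently small $\eta$, the following holds with probability at least $1-\varepsilon$. For all $j$ and all $t<\tau$,*

$$\|w_j^t\|^2\le Ce^{-(1-\varepsilon)\lambda_0t},\qquad \|a_j^t\|^2\ge C^{-1}e^{(1-\varepsilon)\lambda_0t}-C,$$

*and*

$$\tau\le(1+\varepsilon)\,\lambda_0^{-1}\log(1/\eta).$$

*If instead $p-k>4+b$, the same holds with $(w_j,p)$ and $(a_j,k)$ exchanged.*

**Remark 4.** The tolerance $\zeta$ does not depend on $\eta$. Reducing the step size postpones the loss of accuracy but does not prevent it.

### C. Exact Lifetime in Whitened Regression

Let $z=(z_1,\dots,z_q)\in\mathbb R^{pq}$ be bounded, with $\mathbb Ezz^\top=\mathrm{Id}$. Channel $j$ transmits $\langle w_j,z_j\rangle$, and the head predicts $\sum_ja_j\langle w_j,z_j\rangle$. There are no other parameters, and $\ell$ is half the mean squared error on the batch.

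Labels are generated by unit vectors $w_j^*,a_j^*$, with independent, bounded, centered noise of covariance $\sigma^2\mathrm{Id}$, $\sigma>0$. Thus

$$f-f^*=\tfrac12\sum_j\|a_jw_j^\top-a_j^*w_j^{*\top}\|_F^2 .$$

Set

$$b=\frac{2NB\nu}{\sigma^2},\qquad \Lambda=|n|-4-b,\qquad \lambda=\frac{\omega h\eta^2\sigma^2}{NB}\min(p,k)\,\Lambda .$$

**Theorem 3 (Sharp lifetime).** *Start at a global minimum. Fix $\varepsilon\in(0,1)$ and a sufficiently small $\zeta>0$. For all sufficiently small $\eta$, each statement below holds with probability at least $1-\varepsilon$.*

*(i) If $|k-p|>4+b$, then*
$$1-\varepsilon\le\frac{\lambda\tau}{\log(1/\eta)}\le1+\varepsilon.$$

*(ii) If $q=1$ and $|k-p|\le4+b$, then*
$$\eta^{-2-|\Lambda|/2+\varepsilon}\le\tau\le\eta^{-2-|\Lambda|/2-\varepsilon}.$$

*(iii) With FO clients, or with ZO clients and the rebalancing step (2), we have $\tau\ge e^{c/\eta}$ for all $p,k,q$. Here $c>0$ does not depend on $\eta$.*

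**Remark 5.** Parts (i) and (ii) show that the threshold $4+b$ in Theorem 2 cannot be lowered in general. Its rate is attained for $q=1$. In that case, runaway occurs exactly when

$$\mu^2<\frac{\eta\sigma^2(|k-p|-4)}{2NB}.$$

**Remark 6 (What the server receives).** Suppose $k-p>4+b$. With high probability, the smashed data falls below any fixed resolution after $O(\eta^{-2})$ rounds, while the local loss remains accurate for $\Theta(\eta^{-2}\log(1/\eta))$ rounds.

Now fix any reference distribution without an atom at zero. The $L_1$ drift in [1, Assumption 4] approaches its maximum value $2$ on all but a vanishing fraction of the accurate rounds. A small auxiliary loss therefore does not certify small drift.

## VI. Conclusion

Under ZO training with persistent noise, the scale of the smashed data is governed by the difference in parameter count across the cut. Above a sharp threshold the scale runs away exponentially, and a constant step size has a lifetime of order at most $\eta^{-2}\log(1/\eta)$. In whitened regression, rebalancing at the aggregator removes this limitation.

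Our results concern the plain update analyzed in [1]. They do not cover Adam, which its ResNet experiments use, or weight decay. Theorems 2 and 3 are small-step results for a fixed model. Assumption 2 excludes redundant channel parameters, such as free normalization shifts, for which only Theorem 1 applies.

## Appendix A. Proofs of Theorems

### A. Notation and Basic Identities

Let $D_j$ be the diagonal matrix equal to $1$ on $a_j$, $-1$ on $w_j$ and $0$ elsewhere. Below, $D$ is either one $D_j$ or their sum. Write $I_D=\theta^\top D\theta$ and $R_D=\|D\theta\|$, and let $\Delta$ denote the change over one round.

Differentiating the symmetry and expanding the square give

$$\langle D\theta,\nabla\ell(\theta;\xi)\rangle=0,\qquad \Delta I_D=2\langle D\theta,\Delta\theta\rangle+\Delta\theta^\top D\,\Delta\theta. \tag{4}$$

The moments of the sphere give

$$\mathbb Euu^\top=\mathrm{Id},\qquad \mathbb E\langle g,u\rangle^2uu^\top=\omega(\|g\|^2\mathrm{Id}+2gg^\top). \tag{5}$$

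We use Ville's inequality: a nonnegative supermartingale $U_t$ ever reaches $x$ with probability at most $\mathbb EU_0/x$. Expectations of increments are conditional on the past. Implied constants may depend on the fixed problem data, but not on $\eta$ or the current iterate.

### B. Proof of Theorem 1

Take $D=\sum_jD_j$, so $\operatorname{tr}D=n$ and $\|D\|=1$. With $g_i=\nabla\ell(\theta;\xi_i)$, the update is $\Delta\theta=-(\eta_t/N)\sum_i\langle g_i,u_i\rangle u_i$.

The linear term in (4) has mean zero. By (5), the quadratic term has mean

$$\frac{\eta_t^2}{N^2}\Big[\omega nNG+2\omega\sum_i\mathbb Eg_i^\top Dg_i+\sum_{i\ne i'}(\mathbb Eg_i)^\top D\,\mathbb Eg_{i'}\Big].$$

The last two terms in the bracket have absolute values at most $2NG$ and $(N-1)NG$. This proves (3).

For (a), stop when $\|\theta^t\|$ first exceeds a given integer. The stopped iterates are bounded, and $\operatorname{sign}(n)I$ has drift at least $n'\eta_t^2G/N$. Hence the sum of $\eta_t^2G$ before stopping has finite expectation. Taking a union over the integers proves (a).

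For (b), put $x_t=\mathbb EI^t$ and $c_t=n'\sigma^2\eta_t^2/(NB)$. Since $\|A\|_F^2\ge I_+$, Jensen's inequality gives

$$x_{t+1}\ge x_t+c_t\big(r+(x_t)_+\big).$$

For $y\ge0$ we have $(\log\Psi)'(x+y)\ge1/(r+x_++y)$. Integrating yields $\Psi(x_{t+1})\ge(1+c_t)\Psi(x_t)$. Finally, $\Psi(x_t)\le r+(x_t)_+\le r+\mathbb E\|A^t\|_F^2$. ∎

### C. Proof of Theorem 2

#### 1) Preliminary Lemmas

Put $\beta=\eta R^2$, $\gamma=\omega h\eta^2/N$ and $g=\nabla\ell(\theta;\xi)$. For a small constant $\delta>0$, let

$$\tau'=\min\big(\tau,\ \inf\{t:\beta_t>\delta\}\big).$$

We always take $\zeta\le\zeta_0$.

**Lemma 1 (One round).** *Let $\theta\in\mathcal K$ and $\beta\le\delta$, with $\delta$ sufficiently small. Define*

$$M_D=\gamma\big[G\operatorname{tr}D+2\,\mathbb Eg^\top Dg+2N\nu\operatorname{tr}(DH)\big].$$

*Then, with constants independent of $\delta$,*

$$\mathbb E\Delta I_D=M_D+O\big(\eta^2\|\nabla f\|^2+\eta^2\sqrt\beta R^2\big), \tag{6}$$

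$$\begin{aligned}\mathbb E(\Delta I_D)^2&=4\gamma GR_D^2+O\big(\eta^2\sqrt\beta R^2(1+R_D^2)\big),\\ |\Delta I_D|&=O\big(\eta R(1+R_D)\big).\end{aligned} \tag{7}$$

*Moreover, for some constant $C_1$, the quantity $X=I_D-C_1\eta f$ satisfies (7) in place of $I_D$, and*

$$\mathbb E\Delta X\ge M_D-O(\eta^2\sqrt\beta R^2). \tag{8}$$

*Proof.* By induction over the local steps, each local displacement $e$ from $\theta$ is $O(\eta R)$. Every evaluation point is then within $O(\sqrt\eta)=O(\sqrt\beta/R)$ of $\theta$, so Assumption 2 applies. Each difference quotient equals $\langle\nabla\ell(\theta;\xi),u\rangle+O(\sqrt\beta R)$. Therefore

$$\begin{aligned}\Delta\theta&=\Delta_0+O(\eta\sqrt\beta R),\\ \Delta_0&=-\frac\eta N\sum_{i,m}\langle\nabla\ell(\theta;\xi_{i,m}),u_{i,m}\rangle u_{i,m}.\end{aligned} \tag{9}$$

The $Nh$ summands are independent, and $\|\Delta_0\|=O(\eta R)$. By (5), $\mathbb E\,\Delta\theta^\top D\Delta\theta$ equals $\gamma[G\operatorname{tr}D+2\mathbb Eg^\top Dg]$ up to the error in (6).

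For the linear term, let $\tilde u$ be independent and uniform in the ball of radius $\sqrt d$, so that $\mathbb E\tilde u\tilde u^\top=\omega\,\mathrm{Id}$. By the divergence theorem [21], the estimator (1) at $\theta+e$ has conditional mean

$$\mathbb E_{\tilde u}\nabla f(\theta+x),\qquad x=e+\mu\tilde u. \tag{10}$$

Apply the first identity in (4) at $\theta+x$, and then expand:

$$\begin{aligned}-\langle D\theta,\nabla f(\theta+x)\rangle&=\langle Dx,\nabla f(\theta+x)\rangle\\&=\langle Dx,\nabla f(\theta)\rangle+x^\top DHx+O(\eta\sqrt\beta R^2).\end{aligned}$$

After $m$ local steps, $\mathbb Ee=-m\eta\nabla f+O(\eta\sqrt\beta R)$. Also $e^\top DHe=O(\eta\beta R^2)$. The last display thus has expectation

$$\omega\mu^2\operatorname{tr}(DH)+O(\eta\|\nabla f\|^2+\eta\sqrt\beta R^2).$$

Multiplying by $2\eta/N$ and summing over the $Nh$ steps proves (6).

Next, (4) and (9) give

$$\Delta I_D=2\langle D\theta,\Delta_0\rangle+O\big(\eta\sqrt\beta R(1+R_D)\big).$$

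The summands of $\langle D\theta,\Delta_0\rangle$ are centered, and their total variance is $\gamma GR_D^2$ by (4) and (5). This proves (7).

Since $\eta|\Delta f|=O(\eta^2R^2)$, the same expansion holds for $\Delta X$. Finally, (9) and Taylor's theorem give

$$\mathbb E\Delta f=-h\eta\|\nabla f\|^2+O(\eta\sqrt\beta R^2).$$

A sufficiently large $C_1$ absorbs the gradient term in (6), proving (8). ∎

**Lemma 2 (Accuracy ends before $\beta$ exceeds $\delta$).** *For every sufficiently small $\delta$, there is $\zeta(\delta)>0$ such that, for $\zeta\le\zeta(\delta)$ and fixed $\theta^0$, $\mathbb P(\tau'<\tau)\to0$ as $\eta\to0$.*

*Proof.* Suppose $\theta\in\mathcal K$ and $\delta/2\le\beta\le\delta$. Let $\theta^+$ be the next iterate. By (9),

$$\nabla f(\theta^+)=\nabla f(\theta)+H\Delta_0+O(\beta^{3/2}R).$$

Since $2\omega\ge1$ and $\mathbb Egg^\top\succeq\nabla f\nabla f^\top$, equation (5) gives $\operatorname{Cov}(\Delta_0)\succeq\gamma G\,\mathrm{Id}$. Hence

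$$\mathbb E\|\nabla f+H\Delta_0\|^2\ge\gamma G\|H\|_F^2\ge c\beta^2R^2.$$

For small $\delta$ it follows that $\mathbb E\|\nabla f(\theta^+)\|^2\ge2c_1\delta^2R^2$ for some $c_1>0$. Also $\|\nabla f(\theta^+)\|\le LR$. Thus $\|\nabla f(\theta^+)\|^2\ge c_1\delta^2R^2$ with probability at least $c_1\delta^2/L^2$.

A gradient step from $\theta^+$ with step size $1/(2LR^2)$ stays within $1/R$ of $\theta$. It decreases $f$ by at least $\|\nabla f(\theta^+)\|^2/(4LR^2)$. On the preceding event, therefore,

$$f(\theta^+)-f^*\ge\frac{c_1\delta^2}{4L}=:2\zeta(\delta).$$

One round changes $R^2$ by a factor $1+O(\eta)$. To exceed $\delta$, the process $\beta_t$ must therefore spend $\Omega(1/\eta)$ rounds in $[\delta/2,\delta]$. Each such round ends the accurate phase with conditional probability at least $c_1\delta^2/L^2$. The probability of surviving that many of them tends to zero. ∎

#### 2) Proof of Theorem 2

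Define

$$\rho(x)=\sqrt{x^2+4L^2},\qquad \phi(x)=\tfrac12(\rho(x)-x).$$

Since $R_j^4=I_j^2+4\|w_j\|^2\|a_j\|^2$, on $\mathcal K$ we have

$$R_j^2\le\rho(I_j),\qquad \|w_j\|^2\le\phi(I_j),\qquad \|a_j\|^2\ge I_j=\frac{L^2}{\phi(I_j)}-\phi(I_j). \tag{11}$$

For $\alpha\in(0,1]$, direct differentiation gives

$$(\phi^\alpha)'=-\frac{\alpha\phi^\alpha}{\rho},\qquad (\phi^\alpha)''\le\frac{\alpha(1+\alpha)\phi^\alpha}{\rho^2},\qquad (\phi^\alpha)'''=O\Big(\frac{\alpha\phi^\alpha}{\rho^3}\Big).$$

Let $X_j=I_j-C_1\eta f=I_j+O(\eta)$. Put $\rho_j=\rho(X_j)$, $V_j=\phi(X_j)^\alpha$ and $V=\sum_jV_j$.

**Drift of $V$.** Assumption 3 gives $M_{D_j}\ge\gamma G(k-p-2-b)$. By (7), $|\Delta X_j|=O(\eta R\sqrt{\rho_j})$, so $\rho$ and $\phi$ change by bounded factors across an increment. Taylor's theorem with (7), (8) and (11) gives, for $t<\tau'$,

$$\mathbb E\Delta V_j\le-\alpha\gamma G\,\frac{V_j}{\rho_j}\Big[k-p-4-b-2\alpha-O(\sqrt\delta)\Big].$$

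Here we used $G\ge\sigma_0^2R^2/B$ to absorb the errors. Choose $\alpha$ and $\delta$ so that the bracket is at least $(1-\varepsilon)(k-p-4-b)$.

Since $\rho_j=O(R^2)$, we always have $\mathbb E\Delta V\le-c\eta^2V$. There is also a constant $v_0>0$ such that $V\le v_0$ forces all $X_j$ to be positive and $R^2\ge(1-\varepsilon)\sum_j\rho_j$. On the positive axis, $\rho$ increases and $\phi^\alpha/\rho$ decreases. Chebyshev's sum inequality gives

$$\Big(\sum_j\rho_j\Big)\Big(\sum_jV_j/\rho_j\Big)\ge qV.$$

Consequently,

$$\mathbb E\Delta V\le-\alpha(1-\varepsilon)^2\lambda_0V\qquad\text{when }V\le v_0. \tag{12}$$

**From drift to paths.** Set $V^t=0$ for $t\ge\tau'$, which preserves these inequalities. Choose $t_0=O(\eta^{-2})$ with $\mathbb EV^{t_0}\le\varepsilon v_0$. From time $t_0$, consider

$$V^t\exp\big(\alpha(1-\varepsilon)^2\lambda_0(t-t_0)\big),$$

stopped when $V^t$ first exceeds $v_0$. It is a supermartingale by (12), so it never exceeds $v_0$ with probability at least $1-\varepsilon$. Ville's inequality also bounds $V^t$ by $V^0/\varepsilon$ before $t_0$, with probability at least $1-\varepsilon$.

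Since $\lambda_0t_0=O(1)$, with probability at least $1-2\varepsilon$,

$$\phi(I_j^t)\le Ce^{-(1-\varepsilon)^2\lambda_0t}\qquad\text{for all }j\text{ and }t<\tau'. \tag{13}$$

By (11), this gives both weight bounds. For $t<\tau'$ we also have $\phi(I_j)\ge L^2/\rho(I_j)\ge c\eta$. Therefore

$$\tau'\le1+\frac{\log(1/\eta)+O(1)}{(1-\varepsilon)^2\lambda_0}.$$

Lemma 2 replaces $\tau'$ by $\tau$. Adjusting $\varepsilon$ completes the proof for $k>p$. The assumptions are symmetric in the two sides of the cut, which gives the other case. ∎

### D. Proof of Theorem 3

By Appendix B, Assumptions 1–3 hold with $\sigma_0^2=\sigma^2\min(p,k)$ and the stated $b$. All estimates below are symmetric in the two sides, so assume $k\ge p$.

Take $\zeta\le1/8$. Before $\tau$, every channel then satisfies

$$\tfrac12\le\|a_j\|\|w_j\|\le\tfrac32,\qquad \langle a_j,a_j^*\rangle\langle w_j,w_j^*\rangle\ge\tfrac12. \tag{14}$$

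#### 1) Preliminary Lemmas

**Lemma 3 (Barrier).** *Let $Z_t$ be adapted with $Z_0<r/2$, let $S$ be a stopping time, and let $K>0$. For $t<S$, suppose $|\Delta Z_t|\le m_t\le r/4$, with $m_t$ known at time $t$. Suppose also that $\mathbb E\Delta Z_t\le-Km_t^2$ whenever $t<S$ and $Z_t\in[r/2,r]$. Then $Z$ exceeds $r$ by time $\min(T,S)$ with probability at most $Te^{-Kr/2}$.*

*Proof.* By Hoeffding's lemma, $e^{2KZ_t}$ is a supermartingale while $Z_t\in[r/2,r]$ and $t<S$. A crossing contains a segment that starts in $[r/2,3r/4]$ and stays in $[r/2,r]$ until it exceeds $r$. Apply Ville's inequality for each possible starting time. ∎

**Lemma 4 (Accuracy while $\beta$ is small).** *For each of the three algorithms in Theorem 3 and each fixed $\zeta$, there is $c>0$ such that, for all sufficiently small $\bar\beta$,*

$$\mathbb P\big(\tau\le T,\ \beta_t\le\bar\beta\text{ for all }t<\tau\big)\le3qTe^{-c/\bar\beta}.$$

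*Proof.* Fix a channel and omit its index from $a$ and $w$. Let $\pi=\|a\|\|w\|$. Let $c_a$ be the cosine between $a$ and $a^*$, and $c_w$ the cosine between $w$ and $w^*$. We track

$$Z_a=1-c_a^2,\qquad Z_w=1-c_w^2,\qquad Z_\pi=|\pi-1|/4.$$

These start at zero and are unchanged by (2). The channel's excess loss is $\frac12(\pi-1)^2+\pi(1-c_ac_w)$.

By (14), $c_ac_w\ge1/3$ before $\tau$. The cosines change by $O(\beta)$ per round, so their product remains positive at the next iterate. We can therefore choose $r>0$ such that accuracy cannot end until one of the $3q$ quantities exceeds $r$. Stop when this happens or when $\beta>\bar\beta$.

Each algorithm has $\|\Delta\theta\|=O(\eta R)$ before any rebalancing. By (10), its mean displacement is $-h\eta$ times an average of gradients at points within $O(\sqrt\eta)$ of $\theta$. Using $\nabla_af=\|w\|^2a-\langle w,w^*\rangle a^*$ and (14), we obtain

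$$\mathbb E\Delta a=-h\eta\nabla_af+O(\eta\sqrt\beta/\|a\|),$$

and likewise for $w$. The Hessians of $Z_a$ and $\pi$ have norms $O(\|a\|^{-2})$ and $O(R_j^2)$. Taylor's theorem gives

$$\mathbb E\Delta Z_a=-\frac{h\eta}{\|a\|^2}\big[2Z_a\langle a,a^*\rangle\langle w,w^*\rangle+O(\sqrt\beta)\big],\qquad |\Delta Z_a|=O\Big(\frac{\eta R}{\|a\|}\Big),$$

$$\mathbb E\Delta\pi=h\eta R_j^2\big[c_ac_w-\pi+O(\sqrt\beta)\big],\qquad |\Delta\pi|=O(\eta RR_j).$$

The estimate for $Z_w$ is symmetric, and all the increment bounds are $O(\beta)$.

Before stopping, $c_ac_w\in[1-r,1]$. If $Z_\pi\ge r/2$, then $\operatorname{sign}(\pi-1)(c_ac_w-\pi)\le-r$. So each tracked quantity has negative drift on $[r/2,r]$. The magnitude of that drift is at least $c/\beta$ times the square of its increment bound. Apply Lemma 3 with $K=c/\bar\beta$ and take a union bound. ∎

#### 2) Proof of Theorem 3

Put

$$\gamma_0=\frac{\gamma\sigma^2}{B},\qquad \Gamma=p\|A\|_F^2+k\|W\|_F^2,\qquad \chi=\frac{p\|A\|_F^2-k\|W\|_F^2}{\Gamma}.$$

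The label noise is independent of the features. Before $\tau$, this gives $G=(\sigma^2/B)\Gamma+O(\zeta R^2)$ and

$$\begin{aligned}\operatorname{tr}(D_jH)&=k\|w_j\|^2-p\|a_j\|^2,\\ \mathbb Eg^\top D_jg&=\frac{\sigma^2}{B}\operatorname{tr}(D_jH)+O(\zeta R^2).\end{aligned} \tag{15}$$

Also $\|\nabla f\|^2=O(\zeta R^2)$. With $\vartheta=\zeta+\sqrt\delta$, Lemma 1 yields, for $t<\tau'$,

$$\begin{aligned}\mathbb E\Delta I&=\gamma_0\Gamma\,[\,n-(2+b)\chi+O(\vartheta)\,],\\ \mathbb E(\Delta I)^2&=4\gamma_0\Gamma R^2(1+O(\vartheta)),\qquad |\Delta I|=O(\eta R^2).\end{aligned} \tag{16}$$

Since $|\rho'|\le1$ and $\rho''\le1/\rho$, Lemma 1 also gives

$$\mathbb E\Delta\sum_j\rho(I_j)\le C\eta^2\sum_j\rho(I_j). \tag{17}$$

By Ville's inequality, over any horizon $O(\eta^{-2})$ and up to $\tau'$, $R^2$ is bounded by a constant with probability arbitrarily close to one.

Below, $\mathrm{err}$ denotes a quantity that can be made arbitrarily small, uniformly for small $\eta$. This is done by taking $\vartheta$ small and a constant $y_0$ large.

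**Part (i).** By (13), there is $t_0=O(\eta^{-2})$ such that, with probability $1-O(\varepsilon)$, all $I_j\ge y_0$ for $t_0\le t<\tau'$. In this region $\chi$, $R^2/I$ and $\Gamma/(pI)$ all equal $1+\mathrm{err}$. By (16), for $\alpha\in(0,1]$,

$$\mathbb E\Delta I^{\pm\alpha}=\pm\alpha\gamma_0p\,I^{\pm\alpha}\,[\Lambda\pm2\alpha+\mathrm{err}].$$

Recall that $\lambda=\gamma_0p\Lambda$. For small $\alpha$, both

$$I^\alpha e^{-\alpha(1+\varepsilon)\lambda t}\quad\text{and}\quad I^{-\alpha}e^{\alpha(1-\varepsilon)\lambda t}$$

are supermartingales from $t_0$, when stopped at $\tau'$ or on leaving the region. Together with (17), Ville's inequality gives, with probability $1-O(\varepsilon)$,

$$C^{-1}e^{(1-\varepsilon)\lambda t}\le R_t^2\le Ce^{(1+\varepsilon)\lambda t}\qquad(t<\tau').$$

The left inequality, the bound $R_t^2\le\delta/\eta$ and Lemma 2 give the upper bound on $\tau$. The right inequality gives $\beta_t\le C\eta^{\varepsilon^2}$ for $t<\tau'$ up to time $(1-\varepsilon)\log(1/\eta)/\lambda$. Lemmas 2 and 4 then give the lower bound. Adjusting $\varepsilon$ proves (i).

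**Part (ii), lower bound.** Here $q=1$. As $I\to\pm\infty$, (14) gives $\chi\to\pm1$ and $R^2/|I|\to1$. For fixed $\alpha>0$ and $|I|\ge y_0$, (16) therefore implies

$$\mathbb E\Delta\rho(I)^\alpha\le\alpha\gamma_0\Gamma\rho(I)^{\alpha-1}[\Lambda+2\alpha+\mathrm{err}].$$

If $\Lambda<0$, choose $\alpha<|\Lambda|/2$. The drift is then negative for $|I|\ge y_0$ and $O(\eta^2)$ elsewhere.

Fix a small $\varepsilon'>0$. By optional stopping, the probability that $R^2$ reaches $\eta^{-1+\varepsilon'}$ by time $\min(T,\tau')$ is at most

$$C(1+\eta^2T)\,\eta^{\alpha(1-\varepsilon')}.$$

This tends to zero for $T=\eta^{-2-\alpha(1-2\varepsilon')}$. Apply Lemma 4 with $\bar\beta=\eta^{\varepsilon'}$, taking $\alpha$ close to $|\Lambda|/2$ and $\varepsilon'$ small. If $\Lambda=0$, use (17) with $T=\eta^{-2}$ instead.

**Part (ii), upper bound.** Fix $\alpha>|\Lambda|/2$. Choose a smooth function $\psi$ with

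$$\psi(y)\ge\begin{cases}1/|y|,&y\le-y_0,\\ 2+b,&|y|<y_0,\\ (\alpha-1)/y,&y\ge y_0,\end{cases}$$

and with equality for $|y|\ge2y_0$. Define $U$ by $U(0)=0$ and $U'(x)=\exp\int_0^x\psi$. Then $U''=\psi U'$ and $U'''=O(U'/\rho^2)$. By (16),

$$\mathbb E\Delta U(I)=\gamma_0\Gamma U'(I)\big[n-(2+b)\chi+2R^2\psi(I)(1+O(\vartheta))+O(\vartheta)+O(\eta)\big].$$

The bracket is at least $\Lambda+2\alpha-\mathrm{err}>0$ for $I\ge y_0$. It is at least $1$ elsewhere, using $n\ge0$ and $R^2\ge1$.

Moreover, $U'(x)\asymp x^{\alpha-1}$ at $+\infty$ and $U'(x)\asymp1/|x|$ at $-\infty$. Since $\Gamma\asymp1+|I|$, the product $\Gamma U'(I)$ is bounded below. Thus $U(I)$ has drift at least $c\eta^2$, and it is at most $C\eta^{-\alpha}$ up to $\tau'$. Optional stopping gives

$$\mathbb E\tau'=O(\eta^{-2-\alpha}).$$

Markov's inequality and Lemma 2, with $\alpha$ close to $|\Lambda|/2$, complete (ii).

**Part (iii).** With rebalancing, $R^2=2\sum_j\|a_j\|\|w_j\|\le3q$ for $1\le t<\tau$. Lemma 4 with $\bar\beta=O(\eta)$ gives the claim.

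For FO clients, (4) gives

$$\langle D_j\theta,\nabla\ell(\theta+e;\xi)\rangle=-\langle D_je,\nabla\ell(\theta+e;\xi)\rangle,$$

so $|\Delta I_j|=O(\eta^2R^2)$. The proof of (6), with $g$ in place of $\langle g,u\rangle u$ and with $\mu=0$, combines with (15) to give

$$\mathbb E\Delta I_j=\frac{h\eta^2\sigma^2}{NB}\big(k\|w_j\|^2-p\|a_j\|^2\big)+O\big(\eta^2(\zeta+\sqrt\beta)R^2\big).$$

Take a large constant $r>2\max_j|I_j^0|$. Stop at $\tau$ or when some $|I_j|$ exceeds $r$. Until then $R^2=O(r)$. For small $\zeta$ and $\eta$, (14) shows that $|I_j|$ has drift at most $-c\eta^2r$ on $[r/2,r]$.

By Lemma 3, some $|I_j|$ exceeds $r$ by time $\min(T,\tau)$ with probability at most $qTe^{-c/\eta^2}$. Otherwise $\beta=O(\eta)$ throughout, and Lemma 4 applies. Taking $T=e^{c'/\eta}$ with $c'$ small proves (iii). ∎

## Appendix B. Verification of the Assumptions

**Affine normalization with a softmax head.** Let each channel be a gain times an arbitrary feature of the input batch, plus a shift, so $p=2$. Let the head be linear with a bias, and use cross-entropy. The loss depends on the head's $j$-th column only through its projection onto $\mathbf 1^\perp$. Call this projection $a_j$, so $k$ is the number of classes minus one.

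Suppose labels are independent given the inputs, and each class has conditional probability at least $\sigma^2$. The batch-mean residual $\bar r$ then has conditional covariance at least $\sigma^2/B$ on $\mathbf 1^\perp$. The gradients with respect to the $j$-th shift and the head's bias are $\langle a_j,\bar r\rangle$ and $\bar r$. Hence

$$G\ge(\sigma^2/B)(k+\|A\|_F^2),$$

which is the condition of Theorem 1(b) with $r=k$.

**Regression with a smooth trunk.** Let the prediction be $\hat y=\sum_ja_j\langle w_j,z_j(x;v)\rangle$, with half the mean squared error on i.i.d. batches. For $p=1$ the cut is a channel-wise gain. Assume that:

- the features $z=(z_1,\dots,z_q)$ are $C^3$ in $v$, and they and their first three derivatives are uniformly bounded;
- $\mathbb Ezz^\top\succeq c_z\mathrm{Id}$ for all $v$, with $c_z>0$;
- $y$ is bounded, $\operatorname{Cov}(y\mid x)\succeq\sigma^2\mathrm{Id}$, and $f^*<\frac12\mathbb E\|y\|^2$.

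Assumption 1 is immediate. Choose $\zeta_0<\frac12\mathbb E\|y\|^2-f^*$. On $\mathcal K$, $\mathbb E\|\hat y\|^2$ is bounded above and away from zero. It is comparable to $\sum_j\|a_j\|^2\|w_j\|^2$, so the products $\|a_j\|\|w_j\|$ are bounded above and $R$ is bounded below.

The products remain bounded within distance $1/R$. There $\hat y=O(1)$ and its first three derivatives are $O(R)$. The chain rule gives the derivative bounds on $\ell$. The diagonal Hessian blocks are

$$H_{w_jw_j}=\|a_j\|^2\,\mathbb Ez_jz_j^\top,\qquad H_{a_ja_j}=\mathbb E\langle w_j,z_j\rangle^2\,\mathrm{Id}.$$

Thus $\|H\|\ge c_zR^2/(2q)$, which completes Assumption 2.

Conditioning on the inputs and keeping only the label variance gives

$$G\ge\frac{\sigma^2}{B}\sum_j\big(\operatorname{tr}H_{w_jw_j}+\operatorname{tr}H_{a_ja_j}\big).$$

Assumption 3 follows with $\sigma_0^2=\sigma^2c_z\min(p,k)$ and $b=2NB\nu/\sigma^2$.
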